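# An SDE for SAM on Rough Losses: Exact Rates and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Compagnoni et al. (2023) model Sharpness-Aware Minimization (SAM) by an SDE whose drift descends the loss plus $\rho$ times the expected gradient norm. They assume seven derivatives of every sample loss. We determine how far this assumption can be lowered. Suppose that the data have a smooth density and that the sample gradients have mean-square Hölder exponent $\alpha\in(0,1]$. We prove that the weak error of the SDE is $\mathcal O(\eta+r_\alpha(\rho))$, where $r_\alpha(\rho)$ equals $\rho^{2\alpha}$ for $\alpha>1/2$, $\rho\log(1/\rho)$ for $\alpha=1/2$, and $\rho^{\alpha/(1-\alpha)}$ for $\alpha<1/2$. All three rates are optimal among all models built from pointwise statistics of the sample losses and their derivatives. The implicit regularization of SAM is therefore guaranteed exactly when $\alpha>1/2$. At or below this value, which is the exponent of ReLU, a drift along an arbitrary vector field can dominate it.

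## 1. Introduction

Training a model means solving
$$\min_{x\in\mathbb R^d}\ \big[f(x):=\mathbb E f_\gamma(x)\big],$$
where $f_\gamma$ is the loss on a random mini-batch $\gamma$. Given a learning rate $\eta$ and independent mini-batches $\gamma_k$, SGD moves by $-\eta\nabla f_{\gamma_k}(x_k)$. SAM (Foret et al., 2021) evaluates this gradient after an ascent step of radius $\rho$:
$$x_{k+1}=x_k-\eta\,\nabla f_{\gamma_k}\big(x_k+\rho\,\nabla\psi(\nabla f_{\gamma_k}(x_k))\big).\tag{1}$$
Here $\psi(z)=\|z\|$. The choice $\psi(z)=\|z\|^2/2$ gives the unnormalized variant USAM (Andriushchenko & Flammarion, 2022).

For $\rho=\mathcal O(\sqrt\eta)$, Compagnoni et al. (2023) approximate (1), with weak error $\mathcal O(\eta)$, by an SDE of the form
$$dX_t=-\nabla(f+\rho R)(X_t)\,dt+\sqrt\eta\,\sigma_t\,dW_t,\qquad R(x):=\mathbb E\,\psi(\nabla f_\gamma(x)).\tag{2}$$
The term $\rho R$ is the implicit regularizer of SAM.

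The derivation expands each sample gradient in a Taylor series, yet the drift in (2) involves only averages. When the data have a smooth density, $f$ and $R$ can be smooth even if no sample loss is twice differentiable. The SDE then still makes sense, and one can ask whether it still describes SAM. A sample-by-sample argument cannot decide this. If gradients have Hölder exponent $\alpha<1$, the ascent step can change them by $\rho^\alpha$, which is much more than the term $\rho\nabla R$ that we want to detect.

For $0<\rho\le 1/2$, put
$$r_\alpha(\rho):=\begin{cases}\rho^{2\alpha},&1/2<\alpha\le1,\\ \rho\log(1/\rho),&\alpha=1/2,\\ \rho^{\alpha/(1-\alpha)},&0<\alpha<1/2.\end{cases}$$
Our contributions are as follows.

1. **Upper bound.** The weak error of (2) is $\mathcal O(\eta+r_\alpha(\rho))$ (Theorem 3.4). In particular, gradients that are Lipschitz in a mean-square sense suffice for order one.
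2. **Matching lower bound.** Two problems can have the same statistics on every ball of radius $\rho/4$ while their SAM iterates separate at speed $r_\alpha(\rho)$. Hence no further Taylor terms, in the drift or in the noise, improve the rate (Corollary 4.3).
3. **Failure of implicit regularization.** The extra drift can follow any prescribed smooth vector field, gradient or not. For $\alpha\le1/2$ it is much larger than $\rho$ (Theorem 4.1).
4. **A one-neuron example.** For the activation $s_+^{1+\beta}$ and $\rho=\sqrt\eta$, the SDE has order one if and only if $\beta>1/2$. For $0\le\beta<1/2$ its exact order is $1/2+\beta$ (Proposition 5.1).

## 2. Related Work

**SDE models of SAM.** The weak approximation framework is due to Li et al. (2017; 2019), and Compagnoni et al. (2023) applied it to SAM. Luo et al. (2024) add third derivatives of the sample losses and state an order-one approximation for $\rho=\mathcal O(\eta^{1/3})$. Luo et al. (2025) separate the two parameters and obtain the error $\mathcal O(\eta+\rho^2)$ for several variants. These are upper bounds, proved by Taylor expansion of smooth sample losses. Our case $\alpha=1$ gives $\mathcal O(\eta+\rho^2)$ for (1) without third derivatives or even bounded sample Hessians. We know of no earlier result for $\alpha<1$, nor of a lower bound that covers all such models.

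**SAM and gradient penalties.** Wen et al. (2023) and Bartlett et al. (2023) identify the sharpness that SAM reduces near minimizers of smooth losses. Si & Yun (2023) prove lower bounds on its optimization error, which is a different quantity from the modeling error studied here. Closest in motivation is the work of Dauphin et al. (2024). They observe that explicit gradient penalties are more sensitive than SAM to the choice between ReLU and GELU, and they trace this to the second derivative of the activation.

**Tools from analysis.** We measure regularity by the averaged modulus of Sendov & Popov (1988). Conditions of this kind are also standard for empirical processes (Andrews, 1994). Recovering a chain rule by mollification, with an error quadratic in the increments, is the idea of Constantin et al. (1994) in their work on Onsager's conjecture. We combine it with Lipschitz truncation (Acerbi & Fusco, 1984) and a summation over scales in the spirit of Young (1936). The additional difficulty for SAM is that a rough function is evaluated at a point that is itself displaced by a rough function.

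## 3. Formal Statements & Insights: The Upper Bounds

All proofs are in the Appendix. Fix a horizon $T$ and let $0<\eta\le T$. Take a test function $g\in C^2$ with bounded first and second derivatives. The weak error of a process $X$ with $X_0=x_0$ is
$$\operatorname{Err}(g):=\max_{k\le T/\eta}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|.$$

We assume $\psi\in C^3(\mathbb R^d)$. This covers USAM and SAM with the stabilized norm $\sqrt{\|z\|^2+\epsilon^2}$. It also covers exact SAM when the sample gradients are bounded away from zero, since $\psi$ can then be smoothed near the origin. All our lower bounds hold for exact SAM and for USAM.

### 3.1 The Problem Class

**Definition 3.1 (Mean-square exponent).** For a Borel function $w$ on $\mathbb R^m$, let $\operatorname{osc}_\ell w(s)$ be the supremum of $\|w(z)-w(z')\|$ over $z,z'$ in the open ball of radius $\ell$ around $s$. We say that $w$ has *exponent $\alpha$ with constant $L$* if $\sup\|w\|\le L$ and
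$$\|\operatorname{osc}_\ell w\|_{L^2(B)}\le L\ell^\alpha\qquad\text{for every unit ball }B\text{ and every }0<\ell\le1.$$

Bounded $\alpha$-Hölder functions have exponent $\alpha$. Isolated singularities cost less than their Hölder exponent suggests. The derivative of ReLU has exponent $1/2$, and $s_+^\beta$ locally has exponent $\beta+1/2$ for $0<\beta<1/2$.

**Assumption 3.2 (The class $\mathcal P_\alpha(L)$).** The mini-batch is $\gamma=(\omega,\xi)$ with $\xi\in\mathbb R^m$. Its law is $\nu(d\omega)\,p_\omega(\xi)\,d\xi$, where $\nu$ is a probability measure. The sample losses are integrable and have the form
$$f_\gamma(x)=F_\omega\big(x,S_\omega(x,\xi)\big).$$
The following conditions hold for every $\omega$.

1. The function $p_\omega$ is supported in a ball of radius $L$, and $\|p_\omega\|_{C^3}\le L$.
2. The map $(x,\xi)\mapsto(x,S_\omega(x,\xi))$ is a $C^4$ diffeomorphism of $\mathbb R^{d+m}$. Its derivatives of orders one to four, and those of its inverse, are bounded by $L$.
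3. The function $F_\omega(x,s)$ is Lipschitz. A fixed Borel version $\nabla F_\omega$ of its gradient in $(x,s)$ is $C^3$ in $x$, with $x$-derivatives of orders zero to three bounded by $L$.
4. For every $x$, both $\nabla F_\omega(x,\cdot)$ and $D_x\nabla F_\omega(x,\cdot)$ have exponent $\alpha$ with constant $L$.

The gradient $\nabla f_\gamma$ is computed from $\nabla F_\omega$ by the chain rule.

In words, the loss may be rough in some features $s$, provided that these features have a smooth density. Three cases illustrate this, each for any batch size.

- **Regression with a rough loss.** The features are the residuals of a smooth model, and $\xi$ collects the noisy labels.
- **A hidden layer with a rough activation.** The features are the pre-activations. One takes for $\xi$ either injected noise or, for a first layer of full row rank, suitable coordinates of the inputs.
- **Random shifts.** Here $f_\gamma(x)=F_\omega(x+\xi)$, and the loss may be rough in every direction.

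In the first two cases the bounds may hold only locally. For small $\rho$, that is all that Theorem 3.3 uses at a given $x$.

### 3.2 The Mean Step and the SDE

The mean step of (1) is $-\eta b_\rho(x)$, where
$$b_\rho(x):=\mathbb E\,\nabla f_\gamma\big(x+\rho\nabla\psi(\nabla f_\gamma(x))\big).$$

**Theorem 3.3 (Mean step).** *On $\mathcal P_\alpha(L)$, the fields $\nabla f$ and $\nabla R$ are bounded in $C^2$, and*
$$\sup_x\|b_\rho(x)-\nabla(f+\rho R)(x)\|\le C\,r_\alpha(\rho).$$
*The constants depend only on $d,m,\alpha,L,\psi$.*

**Theorem 3.4 (Weak error).** *On $\mathcal P_\alpha(L)$, let $X$ solve (2) with any bounded progressively measurable $\sigma_t$. Then*
$$\operatorname{Err}(g)\le C\big(\eta+r_\alpha(\rho)\big),$$
*where $C$ depends in addition on $T$ and on the bounds for $\sigma$, $\nabla g$ and $\nabla^2g$.*

The diffusion matrix of Compagnoni et al. (2023) contains sample Hessians, which need not exist here. Theorem 3.4 covers that matrix whenever it is defined and bounded, and it always covers the diffusion matrix of SGD. As for SGD (Li et al., 2019), the choice does not matter at order one.

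### 3.3 Comparison: The Three Regimes

| Exponent | Weak error at $\rho=\sqrt\eta$ | Largest $\rho$ giving order one | Is $r_\alpha(\rho)=o(\rho)$? |
|---|---|---|---|
| $\alpha=1$ | $\eta$ | $\eta^{1/2}$ | yes |
| $1/2<\alpha<1$ | $\eta^{\alpha}$ | $\eta^{1/(2\alpha)}$ | yes |
| $\alpha=1/2$ | $\sqrt\eta\,\log(1/\eta)$ | $\eta/\log(1/\eta)$ | no |
| $\alpha<1/2$ | $\eta^{\alpha/(2-2\alpha)}$ | $\eta^{(1-\alpha)/\alpha}$ | no |

Section 4 shows that every entry is sharp in the worst case.

The rates have a simple informal explanation. Gradient fluctuations at a scale $\ell\le\rho$ have size $\ell^\alpha$. They act on the ascent step as a lens and change the density of the perturbed points by a relative amount $\min(1,\rho\ell^{\alpha-1})$. This change can correlate with the gradient fluctuations found at the perturbed points. Scale $\ell$ therefore contributes up to
$$\ell^\alpha\min(1,\rho\ell^{\alpha-1})$$
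to the mean step. For $\alpha>1/2$ the largest scale $\ell=\rho$ dominates. For $\alpha<1/2$ the scale $\ell=\rho^{1/(1-\alpha)}$ dominates. At $\alpha=1/2$, all dyadic scales between $\rho^2$ and $\rho$ contribute equally.

## 4. Behavior on the Worst Losses - Theory

In this section $d\ge2$, and the algorithm is SAM or USAM.

### 4.1 An Arbitrary Drift of the Largest Possible Size

**Theorem 4.1.** *Let $\alpha\in(0,1]$. There are $L,c,C>0$, depending only on $d$ and $\alpha$, such that for each $\rho\in(0,1/2]$ there is a number $\lambda\in[c\,r_\alpha(\rho),C\,r_\alpha(\rho)]$ with the following property. Let $V:\mathbb R^d\to\mathbb R^d$ be smooth, with derivatives of orders zero to four bounded by one. Then there is a problem $\mathcal Q_V\in\mathcal P_\alpha(L)$, with $m=2$, such that:*

1. *The sample losses are smooth. Their gradients are $\alpha$-Hölder with constant $L$ and have norms in $[1/2,2]$.*
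2. *We have $f\equiv0$ and $\sup\|\nabla R\|\le C\lambda$.*
3. *We have $\sup\|b_\rho-\lambda V\|\le C\rho\lambda$. If $V$ is constant, then $R$ is constant and $b_\rho=\lambda V$ exactly.*
4. *On every open ball of radius $\rho/4$, the random function $f_\gamma$ has the same law under $\mathcal Q_V$ and $\mathcal Q_{-V}$.*

The mean step is linear in the law of $\gamma$. Mixing these samples into another problem therefore inserts the same kind of drift there.

Suppose that $V$ has nonzero circulation around some closed curve. Integrating item 3 along that curve gives $\sup\|b_\rho-\nabla\Phi\|\ge c_V\,r_\alpha(\rho)$ for all small $\rho$ and every $C^1$ function $\Phi$. So no other regularized loss improves Theorem 3.3, even one that depends on $\rho$ in an arbitrary way.

### 4.2 No Local Model Does Better

**Definition 4.2 (Local model).** A *local model* assigns a process $X$ to each problem with smooth sample losses. The law of $X$ may depend only on $\eta,\rho,x_0$ and on the laws of the sequences $(f_\gamma(x),\nabla f_\gamma(x),\nabla^2f_\gamma(x),\dots)$, one law for each $x\in\mathbb R^d$.

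The SDEs of Compagnoni et al. (2023) and Luo et al. (2024; 2025) are local models. So is any modified equation obtained by continuing their expansions.

**Corollary 4.3 (Lower bound).** *Let $g$ be the first coordinate. For every local model and every $\eta$ and $\rho$, one of the problems $\mathcal Q_{e_1}$, $\mathcal Q_{-e_1}$ has*
$$\operatorname{Err}(g)\ge \tfrac{cT}{2}\,r_\alpha(\rho).$$

If $\rho\ge\sqrt\eta$, then $\eta=\mathcal O(r_\alpha(\rho))$. In this range the SDE (2) is therefore minimax optimal among local models, up to constants.

The corollary is informative even for $\alpha=1$. If the error constant may not depend on third or higher derivatives of the sample losses, then the condition $\rho=\mathcal O(\sqrt\eta)$ of Compagnoni et al. (2023) cannot be relaxed by any local model. For $\alpha\le1/2$, their reduction of SAM to SGD when $\rho=\mathcal O(\eta)$ also loses its order-one accuracy.

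### 4.3 Long Horizons and Fixed Problems

**Corollary 4.4.** *Let $\alpha<1$ and $\rho=\sqrt\eta\to0$, with $\sigma$ uniformly bounded. Fix $V$ and $\tau>0$, and let $z$ solve $\dot z=-V(z)$ with $z_0=x_0$. On $\mathcal Q_V$ we have, in probability,*
$$x_{\lfloor\tau/(\eta\lambda)\rfloor}\to z_\tau,\qquad X_{\tau/\lambda}\to x_0 .$$

For $\alpha\le1/2$, the time $1/\lambda$ is much shorter than the time $1/\rho$ that a regularizer needs to move the iterates a unit distance.

The problems $\mathcal Q_V$ depend on $\rho$. The rate also cannot be improved when the problem is fixed first.

**Corollary 4.5.** *Let $\alpha<1$, and let $\kappa(\rho)>0$ tend to zero as $\rho\to0$. There is one problem in $\mathcal P_\alpha(L)$ on which the SDE (2), with $\eta=\rho^2$ and $g$ the first coordinate, satisfies*
$$\limsup_{\rho\to0}\frac{\operatorname{Err}(g)}{\kappa(\rho)\,r_\alpha(\rho)}=\infty.$$

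## 5. Example: Power Activations

For $1/2<\alpha<1$, a single neuron already attains the rate of Theorem 3.4. Let $\beta\in[0,1]$. Put $w(s)=\min(s,1)^\beta$ for $s>0$ and $w(s)=0$ for $s\le0$. For $x=(x^1,x^2)$, define
$$f_\gamma(x)=x^1+x^2+\int_0^{x^1+\xi}w(s)\,ds .\tag{3}$$
Near its kink, the last term is the activation $s_+^{1+\beta}/(1+\beta)$. Let $\xi$ have a smooth, compactly supported density that is positive on $[0,2T+1]$.

**Proposition 5.1.** *Run SAM or USAM on (3) from $x_0=0$, with $\rho=\sqrt\eta$ and $g(x)=x^1$. As $\eta\to0$, the SDE (2) has*
$$\operatorname{Err}(g)=\begin{cases}\Theta(\eta^{1/2+\beta}),&0\le\beta<1/2,\\ \Omega(\eta\log(1/\eta)),&\beta=1/2,\\ \mathcal O(\eta),&1/2<\beta\le1.\end{cases}$$

At $\beta=0$, which is ReLU, the error has the same order as the regularization term. For every $\beta>0$ it has smaller order.

## 6. Discussion

### 6.1 Future Work

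Our constants depend on the dimensions $d$ and $m$, and a dimension-free form of Lemma A.1 would be useful. It is also open whether the logarithm at $\alpha=1/2$ appears for ReLU networks with typical weights.

### 6.2 Limitations

The upper bounds assume bounded gradients and rough features with a smooth density. They do not cover a finite dataset without noise, for which $\nabla R$ need not be a function. In general they do not cover several nested rough layers either. For exact SAM we require the sample gradients to stay away from zero. The lower bounds of Section 4 are worst-case statements, and we report no experiments.

### 6.3 Conclusion

The SDE for SAM needs far less smoothness than its derivation suggests. Its regularizer is the correct first-order effect of the ascent step whenever the sample gradients have more than half a derivative, in the sense of Definition 3.1. At or below that threshold it can be dominated by a drift that no local model detects.

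---

## A. Theoretical Framework - Upper Bounds

Constants may change from line to line and never depend on $\rho$ or $\eta$. We write $r=r_\alpha(\rho)$ and use throughout that $\rho^2\le\rho^{1+\alpha}\le\rho^{2\alpha}\le Cr$.

For a smooth kernel $K$ supported in the open unit ball, put $K_\ell=\ell^{-m}K(\cdot/\ell)$. Then
$$z*K_\ell(s)-z(s)\!\int\! K=\int\big(z(s-h)-z(s)\big)K_\ell(h)\,dh.\tag{4}$$
The right side is bounded pointwise by $C\operatorname{osc}_\ell z(s)$, and in $L^2$ by $C\sup_{\|h\|<\ell}\|z(\cdot+h)-z\|_2$. Fix one such kernel $\phi$ that is an even probability density.

### A.1 A Composition Estimate

**Lemma A.1.** *Let $w:\mathbb R^m\to\mathbb R$ and $v:\mathbb R^m\to\mathbb R^m$ have exponent $\alpha$ with constant $L$. Let $a$ be supported in a ball of radius $L$, with $\|a\|_{C^2}\le L$. Then*
$$\Big|\int a(s)\Big[w\big(s+\rho v(s)\big)-w(s)-\rho\,\nabla(w*\phi_\rho)(s)\cdot v(s)\Big]ds\Big|\le C(m,\alpha,L)\,r_\alpha(\rho).$$

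*Proof.* Multiply $w$ and $v$ by a smooth cutoff that equals one within distance $L+1$ of the ball supporting $a$. This leaves the integral unchanged. The oscillation bounds then hold in $L^2(\mathbb R^m)$, for all $\ell$ up to any fixed constant.

**Step 0: The scales.** Put
$$\bar\alpha=\min(\alpha,3/4),\qquad \ell_j=2^{-j}\rho,\qquad \mu_j=\rho^\alpha2^{-\bar\alpha j}.$$
For $j\ge0$ we have $\ell_j\le\ell_j^\alpha\le\mu_j$. Let $n\ge0$ be the first index with $2^n\mu_n\ge1$, so that $\mu_n\asymp2^{-n}\asymp\rho^{\alpha/(1-\bar\alpha)}$. We claim that
$$\sum_{j=0}^n2^j\mu_j^2+\sum_{j\ge n}\mu_j\le Cr.\tag{5}$$
The second sum is at most $C\mu_n\le C2^n\mu_n^2$, so it is controlled by the first. The first sum equals $\rho^{2\alpha}\sum_{j\le n}2^{(1-2\bar\alpha)j}$. For $\alpha>1/2$ this is $\mathcal O(\rho^{2\alpha})$, and for $\alpha=1/2$ it is $\rho(n+1)$. For $\alpha<1/2$ it is comparable to its last term, which is comparable to $\rho^{\alpha/(1-\alpha)}$. This proves (5).

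**Step 1: Lipschitz truncation.** The map $s\mapsto s+\rho v(s)$ may collapse sets of positive measure, so we first replace it by a bi-Lipschitz map. Define, coordinate by coordinate,
$$\bar v_i(s)=\inf_z\Big\{v_i(z)+\frac{\|s-z\|}{2m\rho}\Big\},\qquad \Delta(s)=\|v(s)-\bar v(s)\|.$$
Then $\bar v$ is bounded and $\rho\bar v$ is $\frac12$-Lipschitz. Choose a constant integer $k_0\ge0$ with $2^{k_0}>4m\sup\|v\|$. We claim that for $j\ge0$,
$$\min(\Delta(s),2^{-j})\le C\sum_{k=-k_0}^j2^{k-j}\operatorname{osc}_{\ell_k}v(s).\tag{6}$$

Indeed, $v_i(s)-\bar v_i(s)\ge0$ is the supremum over $z$ of $v_i(s)-v_i(z)-\|s-z\|/(2m\rho)$. Consider any $z$ at which this expression is positive. Then $\|s-z\|<\ell_{-k_0}$, and there are two cases.

- If $\|s-z\|<\ell_j$, the expression is at most $\operatorname{osc}_{\ell_j}v(s)$.
- Otherwise $\ell_{k+1}\le\|s-z\|<\ell_k$ for some $-k_0\le k<j$. Positivity gives $\operatorname{osc}_{\ell_k}v(s)\ge2^{-k}/(4m)$, so $2^{-j}\le4m\,2^{k-j}\operatorname{osc}_{\ell_k}v(s)$.

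Taking the supremum over $z$ and summing over $i$ proves (6). Since $\bar\alpha<1$, it follows that
$$\|\min(\Delta,2^{-j})\|_2\le C\sum_{k=-k_0}^j2^{k-j}\mu_k\le C\mu_j.\tag{7}$$
As $\Delta$ is bounded, the case $j=0$ gives $\|\Delta\|_2\le C\mu_0$. Moreover, for $\|h\|<\ell_j$,
$$\|\bar v(s+h)-\bar v(s)\|\le\min\big(2^{-j},\ \operatorname{osc}_{\ell_j}v(s)+\Delta(s)+\Delta(s+h)\big).$$
Together with (7), this gives
$$\sup_{\|h\|<\ell_j}\|\bar v(\cdot+h)-\bar v\|_2\le C\mu_j.\tag{8}$$

Call a map *admissible* if it is the identity plus a $\frac12$-Lipschitz map. Admissible maps form a convex set, and composition with them is uniformly bounded on $L^2$. The map $\bar\Theta=\mathrm{id}+\rho\bar v$ is admissible.

Let $E_0=\{\Delta>1/2\}$ and $E_j=\{2^{-j-1}<\Delta\le2^{-j}\}$ for $j\ge1$. By (7), $|E_j|^{1/2}\le C2^j\mu_j$. On $E_j$ we have
$$|w(s+\rho v(s))-w(\bar\Theta(s))|\le(\operatorname{osc}_{C\ell_j}w)(\bar\Theta(s)).$$
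The Cauchy–Schwarz inequality on each $E_j\cap\operatorname{supp}a$, followed by (5), yields
$$\int|a|\,\big|w(s+\rho v)-w\circ\bar\Theta\big|\le C\sum_{j\ge0}\mu_j\min(1,2^j\mu_j)\le Cr.\tag{9}$$

**Step 2: Removing one scale at a time.** Put
$$w_j=w*\phi_{\ell_j},\qquad v^{(j)}=\bar v*\phi_{\ell_j},\qquad \Theta_j=\mathrm{id}+\rho v^{(j)},\qquad I_j=\int a\;w_j\circ\Theta_j.$$
Each $\Theta_j$ is smooth and admissible. Apply (4) with $K=\phi,\nabla\phi,\nabla^2\phi$, using (8) for $\bar v$. This gives
$$\begin{aligned}\|w_j-w\|_2+\ell_j\|\nabla w_j\|_2&\le C\mu_j,\\ \|v^{(j)}-\bar v\|_2+\ell_j\|\nabla v^{(j)}\|_2+\ell_j^2\|\nabla^2v^{(j)}\|_2&\le C\mu_j.\end{aligned}\tag{10}$$

We need two elementary bounds for smooth $H$. If $\Theta,\Theta'$ are admissible, integration along the segment between them gives
$$\int|H\circ\Theta-H\circ\Theta'|\le C\|\nabla H\|_2\,\|\Theta-\Theta'\|_2.\tag{11}$$
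If $\Theta$ is also smooth, then $(\nabla H)\circ\Theta=(D\Theta)^{-\top}\nabla(H\circ\Theta)$. For $\zeta\in C^1_c$, integration by parts therefore gives
$$\Big|\int\zeta\,(\partial_iH)\circ\Theta\Big|\le C\|H\|_2\big(\|\nabla\zeta\|_2+\|\zeta\|_\infty\|\nabla^2\Theta\|_2\big).\tag{12}$$

The identity $\partial_t\phi_t=-\operatorname{div}(s\phi_t/t)$ shows that $\phi_{1/2}-\phi=\operatorname{div}\Psi$, where $\Psi(s)=\int_{1/2}^1s\,\phi_t(s)\,dt/t$. The kernel $\Psi$ is odd, so its integral is zero. By (4),
$$w_{j+1}-w_j=\operatorname{div}Y_j,\qquad Y_j=\ell_j\,w*\Psi_{\ell_j},\qquad\|Y_j\|_2\le C\ell_j\mu_j.$$
Now split
$$I_{j+1}-I_j=\int a\,\big(w_{j+1}\circ\Theta_{j+1}-w_{j+1}\circ\Theta_j\big)+\int a\,(\operatorname{div}Y_j)\circ\Theta_j.$$
Apply (11) to the first integral and (12) to the second. By (10),
$$|I_{j+1}-I_j|\le C\frac{\mu_j}{\ell_j}\,\rho\mu_j+C\ell_j\mu_j\Big(1+\frac{\rho\mu_j}{\ell_j^2}\Big)\le C2^j\mu_j^2.$$
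At the last scale, (10) and (11) give
$$\Big|\int a\;w\circ\bar\Theta-I_n\Big|\le C\|w-w_n\|_2+C\rho\|\nabla w_n\|_2\|\bar v-v^{(n)}\|_2\le C(\mu_n+2^n\mu_n^2).$$
Summing these bounds and using (5) and (9), we obtain
$$\int a\;w(s+\rho v)=I_0+\mathcal O(r).\tag{13}$$

**Step 3: The scale $\rho$.** Taylor's formula gives
$$I_0=\int a\,w_0+\rho\int a\,\nabla w_0\cdot v^{(0)}+\rho^2\int_0^1(1-\theta)\int a\,\nabla^2w_0(s+\theta\rho v^{(0)})[v^{(0)},v^{(0)}]\,ds\,d\theta.$$
Apply (12) to the last term with $H=\partial_kw_0$ and $\zeta=a\,v^{(0)}_iv^{(0)}_k$. By (10), that term is at most $C\rho^2(\mu_0/\rho)(1+\mu_0/\rho)\le C\rho^{2\alpha}$.

Since $\phi$ is even, $\int a(w_0-w)=\int(a*\phi_\rho-a)w=\mathcal O(\rho^2)$. Finally,
$$\rho\Big|\int a\,\nabla w_0\cdot(v^{(0)}-v)\Big|\le C\mu_0\big(\|v^{(0)}-\bar v\|_2+\|\Delta\|_2\big)\le C\rho^{2\alpha}.$$
With (13), these estimates prove the lemma. $\square$

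### A.2 Formal Derivation - The Mean Step

*Proof of Theorem 3.3.* All estimates are uniform in $\omega$, which we suppress. Change variables from $\xi$ to $s=S(x,\xi)$. The density becomes a function $q(x,s)$ that is bounded in $C^3$ and is supported, for each $x$, in a ball of radius $C$.

Let $J$ be the derivative of $(x,S(x,\xi))$ in $x$ at fixed $\xi$, so that $\nabla f_\gamma=J^\top\nabla F$. Viewed as a function of $(x,s)$, the matrix $J$ is bounded in $C^3$. We have
$$\mathbb E\nabla f_\gamma(x)=\iint q\,J^\top\nabla F\,ds\,d\nu,\qquad R(x)=\iint q\,\psi(J^\top\nabla F)\,ds\,d\nu.\tag{14}$$
Both integrands are bounded in $C^3$ as functions of $x$ at fixed $s$. The first expression equals $\nabla f$ almost everywhere by Fubini's theorem, and hence everywhere by continuity. This proves the regularity claim.

Let $F^\rho$ be the convolution of $F$ with $\phi_\rho$ in the variable $s$. Put $f^\rho_\gamma(x)=F^\rho(x,S(x,\xi))$ and $R^\rho=\mathbb E\psi(\nabla f_\gamma^\rho)$. The function $f^\rho_\gamma$ is $C^2$. By (4) and condition 4,
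$$\big(\mathbb E\|\nabla f^\rho_\gamma-\nabla f_\gamma\|^2\big)^{1/2}\le C\rho^\alpha,\qquad\big(\mathbb E\|\nabla^2f^\rho_\gamma\|^2\big)^{1/2}\le C\rho^{\alpha-1}.\tag{15}$$

Fix $x$, and regard
$$u=\nabla\psi(J^\top\nabla F(x,s)),\qquad v=\int_0^1D_xS(x+\theta\rho u,\xi)\,u\,d\theta$$
as functions of $s$. Both are bounded Lipschitz functions of $(s,\nabla F(x,s))$, so both have exponent $\alpha$ with constant $C$. Also $S(x+\rho u,\xi)=s+\rho v$ and $v=D_xS\,u+\mathcal O(\rho)$.

Let $\dot J$ be the derivative of $J$ in the direction $u$ at fixed $\xi$. Expanding only in the smooth variables gives
$$\nabla f_\gamma(x+\rho u)=J^\top\nabla F(x,s+\rho v)+\rho\Big[\dot J^\top\nabla F(x,s+\rho v)+J^\top D_x\nabla F(x,s+\rho v)\,u\Big]+\mathcal O(\rho^2).$$
Inside the bracket, replace the derivatives of $F$ at $(x,s+\rho v)$ by those of $F^\rho$ at $(x,s)$. The change is bounded by oscillations at scale $C\rho$, so it costs $\mathcal O(\rho^{1+\alpha})$ in expectation.

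To the first term apply Lemma A.1, taking for $w$ the components of $\nabla F(x,\cdot)$ and for $a$ the entries of $qJ$. The expectation of that term is
$$\nabla f+\rho\,\mathbb E\big[J^\top D_s\nabla F^\rho\,v\big]+\mathcal O(r).$$
Replacing $v$ by $D_xS\,u$ here costs $\mathcal O(\rho^2\rho^{\alpha-1})$. By the chain rule,
$$\dot J^\top\nabla F^\rho+J^\top D_x\nabla F^\rho\,u+J^\top D_s\nabla F^\rho\,D_xS\,u=\nabla^2f^\rho_\gamma\,u.$$
We have therefore shown that $b_\rho=\nabla f+\rho\,\mathbb E[\nabla^2f^\rho_\gamma\,u]+\mathcal O(r)$.

By (15), replacing $u$ by $\nabla\psi(\nabla f^\rho_\gamma)$ costs $\mathcal O(\rho\cdot\rho^{\alpha-1}\cdot\rho^\alpha)$. Since the Hessian is symmetric, $\mathbb E[\nabla^2f^\rho_\gamma\,\nabla\psi(\nabla f^\rho_\gamma)]=\nabla R^\rho$. Thus
$$b_\rho=\nabla f+\rho\nabla R^\rho+\mathcal O(r).$$

Finally, differentiate the formula (14) for $R$, and the same formula for $R^\rho$, at fixed $s$. The two integrands have bounded support and differ by at most
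$$C\|\nabla F^\rho-\nabla F\|+C\|D_x\nabla F^\rho-D_x\nabla F\|.$$
By (4) and condition 4, $\|\nabla R^\rho-\nabla R\|\le C\rho^\alpha$. This completes the proof. $\square$

### A.3 Formal Derivation - The Weak Error

*Proof of Theorem 3.4.* Let $b=\nabla(f+\rho R)$, let $\varphi_t$ be the flow of $-b$, and put $U_t=g\circ\varphi_t$. Since $b$ is bounded in $C^2$, the first two spatial derivatives of $U_t$ are bounded for $t\le T$. Also $\partial_tU_t=-b\cdot\nabla U_t$. Itô's formula for $s\mapsto U_{t-s}(X_s)$ gives
$$\mathbb Eg(X_t)=U_t(x_0)+\mathcal O(\eta).$$

For the iterates, put $t_j=(k-j-1)\eta$ and telescope:
$$\mathbb Eg(x_k)-U_{k\eta}(x_0)=\sum_{j<k}\mathbb E\big[U_{t_j}(x_{j+1})-U_{t_j}(\varphi_\eta(x_j))\big].$$
The step $x_{j+1}-x_j$ is bounded by $C\eta$ and has conditional mean $-\eta b_\rho(x_j)$. Moreover, $\varphi_\eta(x_j)-x_j=-\eta b(x_j)+\mathcal O(\eta^2)$. Expanding each summand around $x_j$ gives
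$$\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})=-\eta\sum_{j<k}\mathbb E\big[\nabla U_{t_j}\cdot(b_\rho-b)(x_j)\big]+\mathcal O(\eta).\tag{16}$$
Theorem 3.3 bounds the right side by $C(r+\eta)$. $\square$

## B. Lower Bounds

### B.1 Formal Derivation - The Construction

*Proof of Theorem 4.1.* Choose the set of scales
$$\Lambda=\begin{cases}\{\rho\},&\alpha>1/2,\\ \{2^{-j}\rho:\ j\ge0,\ 2^{-j}\rho\ge\rho^{4/3}\},&\alpha=1/2,\\ \{\rho^{1/(1-\alpha)}\},&\alpha<1/2.\end{cases}$$
Put $A=(\max\Lambda)^\alpha$, $\ell_*=\min\Lambda$ and $r'=\rho\sum_{\ell\in\Lambda}\ell^{2\alpha-1}$. In each case,
$$r'\asymp r,\qquad A^2\le Cr,\qquad \rho^2A^2\ell_*^{\alpha-2}\le r'.\tag{17}$$
In the three cases, the left side of the last inequality is respectively $\rho^{3\alpha}$, at most $\rho$, and $\rho^{\alpha/(1-\alpha)}$.

For a small constant $\delta>0$, define
$$P(y)=\delta\sum_{\ell\in\Lambda}\ell^{1+\alpha}\cos(y/\ell),\qquad Q(y)=\delta\sum_{\ell\in\Lambda}\ell^{1+\alpha}\sin(y/\ell).$$
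Then $|P|+|Q|\le C\delta\rho A$ and $|P'|+|Q'|\le C\delta A$. Fix a nonzero smooth $4$-periodic function $\chi$ supported in $(-\frac14,\frac14)+4\mathbb Z$. Define a *lens* $M$ and a *target* $N$ by
$$M(t,y)=\chi(t/\rho)P(y),\qquad N(t,y)=\chi(t/\rho-1)Q(y).$$

Draw $i$ uniformly from $\{1,\dots,d\}$. Let $e=\pm e_{i+1}$ with a fair sign, where indices are cyclic, and let $\varepsilon$ be another fair sign. Let $\xi\in\mathbb R^2$ be the sum of a variable with a fixed smooth, compactly supported density and a uniform variable on $[0,4\rho]\times[0,2\pi\max\Lambda]$. All these draws are independent. The problem $\mathcal Q_V$ has sample losses
$$f_\gamma(x)=e\cdot x+\varepsilon\big[M(t,y)+V_i(x)N(t,y)\big],\qquad(t,y)=(e\cdot x,\ e_i\cdot x)+\xi.$$
For every $x$, the pair $(t,y)$ is uniform modulo the periods of $M$ and $N$.

**Item 1 and membership in the class.** Take $\omega=(i,e,\varepsilon)$ and $S=(t,y)$. Conditions 1–3 of Assumption 3.2 are immediate. The contribution of scale $\ell$ to $\nabla F$ or to $D_x\nabla F$ is bounded by $C\ell^\alpha$ and has Lipschitz constant $C\ell^{\alpha-1}$, because $\ell\le\rho$. In each of the three cases,
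$$\sum_{\ell\in\Lambda}\min(\ell^\alpha,\|h\|\ell^{\alpha-1})\le C\|h\|^\alpha.$$
This gives the Hölder bound, and hence condition 4.

Both $\nabla f_\gamma$ and $u=\nabla\psi(\nabla f_\gamma)$ equal $e+\mathcal O(\delta A)$. We take $\delta$ small enough that both lie at distance less than $1/4$ from $e$.

**Item 2.** The random signs give $f\equiv0$. Write $\nabla f_\gamma=e+\varepsilon G(x,t,y)$. Both $G$ and its derivative $D_xG$ at fixed $(t,y)$ are $\mathcal O(A)$. Since $(t,y)$ is uniform,
$$\nabla R=\mathbb E\big[\varepsilon\,(D_xG)^\top\big(\nabla\psi(e+\varepsilon G)-\nabla\psi(e)\big)\big]=\mathcal O(A^2)=\mathcal O(r).$$
This vanishes when $V$ is constant. We show below that $\lambda\asymp r$.

**Item 4.** Condition on $(i,e,\xi)$. On an open ball of radius $\rho/4$, the variable $t/\rho$ ranges over an interval of length $1/2$. The ball therefore meets the support of at most one of $M$ and $N$. On that ball, replacing $V$ by $-V$ either has no effect or is the same as replacing $\varepsilon$ by $-\varepsilon$.

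**Item 3: Reduction to one number.** Condition on $(i,e)$, and read all intervals modulo $4$.

The gradient of the lens at $x+\rho u$, or at $x+\rho e$, vanishes unless $t/\rho\in(-\frac32,-\frac12)$. On this interval $f_\gamma$ is linear near $x$, so $u=e$. We may therefore evaluate the lens at $x+\rho e$. Its contribution to the mean step is then zero, because of the sign $\varepsilon$.

The gradient of the target at $x+\rho u$ vanishes unless $t/\rho\in(-\frac12,\frac12)$. On this interval the target vanishes near $x$. When evaluating the target, we may therefore replace $u$ by the vector $u^0$ computed with $V=0$. Explicitly,
$$u^0=e+\varepsilon\big(\chi P'\,e_i+\vartheta\rho^{-1}\chi'P\,e\big)+\mathcal O(\delta^2A^2).\tag{18}$$
Here $\chi,\chi'$ are evaluated at $t/\rho$, and $\vartheta=0$ for SAM while $\vartheta=1$ for USAM.

Let $(t',y')=(t+\rho\,e\cdot u^0,\ y+\rho\,e_i\cdot u^0)$, and define
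$$\lambda_1=\mathbb E[\varepsilon\,\partial_tN(t',y')],\qquad\lambda_2=\mathbb E[\varepsilon\,\partial_yN(t',y')].$$
These numbers do not depend on $x$, $i$, $e$ or $V$.

The point $x+\rho u^0$ lies within $C\rho A$ of $x+\rho e$, and the latter point does not depend on $\varepsilon$. We use this three times.

- The function $\partial_tN$ has gradient $\mathcal O(A/\rho)$, so $\lambda_1=\mathcal O(A^2)$.
- The function $N\nabla V_i$ has derivative $\mathcal O(A)$, so the term $\varepsilon N\nabla V_i$ has mean $\mathcal O(\rho A^2)$.
- Since $\nabla N=\mathcal O(A)$, replacing $V_i(x+\rho u^0)$ by $V_i(x+\rho e)$ costs $\mathcal O(\rho A^2)$.

The conditional mean of the perturbed gradient is thus
$$e+V_i(x+\rho e)\,(\lambda_1e+\lambda_2e_i)+\mathcal O(\rho A^2).$$
Averaging over the sign of $e$ and over $i$ gives
$$b_\rho(x)=\frac{\lambda_2}{d}\,V(x)+\mathcal O\big(\rho|\lambda_2|+\rho A^2\big).\tag{19}$$
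Every error term in (19) contains a derivative of $V$, so the formula is exact for constant $V$.

**Item 3: The size of $\lambda_2$.** For $k=1,2$ we have $\|\nabla^k\partial_yN\|_\infty\le C\delta\ell_*^{\alpha-k}$. Expand $\partial_yN$ around $(t+\rho,y)$, using (18) and $\ell_*\le\rho$:
$$\partial_yN(t',y')=\chi Q'+\varepsilon\big[\rho\chi^2P'Q''+\vartheta\rho^{-1}(\chi')^2PQ'\big]+\mathcal O\big(\delta^3\rho^2A^2\ell_*^{\alpha-2}\big).$$
Distinct frequencies are orthogonal over the common period. Hence, by (17),
$$\lambda_2=\frac{\delta^2}{2}\Big(r'\,\mathbb E\chi^2+\vartheta\,\mathbb E(\chi')^2\sum_{\ell\in\Lambda}\frac{\ell^{1+2\alpha}}{\rho}\Big)+\mathcal O(\delta^3r'),$$
with an implied constant independent of $\delta$. The sum lies in $[0,r']$, because $\ell\le\rho$. Fixing $\delta$ small enough gives $\lambda_2\asymp r$. Setting $\lambda=\lambda_2/d$ in (19) completes the proof. $\square$

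### B.2 Consequences

*Proof of Corollary 4.3.* By item 3, $\mathbb Ex_k=x_0\mp k\eta\lambda e_1$ on $\mathcal Q_{\pm e_1}$. For $k=\lfloor T/\eta\rfloor$ we have $k\eta\ge T/2$, so the two values of $\mathbb Eg(x_k)$ differ by at least $\lambda T$. By item 4, a local model makes the same prediction on both problems. It errs by at least $\lambda T/2$ on one of them. $\square$

*Proof of Corollary 4.4.* For $k\le\tau/(\eta\lambda)$, item 3 gives
$$x_k=x_0-\eta\lambda\sum_{j<k}V(x_j)+\mathcal O(\rho)+Z_k,$$
where $Z$ is a martingale with increments bounded by $4\eta$. Doob's inequality gives $\mathbb E\max_k\|Z_k\|^2\le C\eta/\lambda\le C\eta^{1-\alpha}$, which tends to zero. By Grönwall's inequality, $x_k$ stays within $o(1)$, in probability, of the Euler scheme for $\dot z=-V(z)$ with step $\eta\lambda$. This proves the first limit.

By item 2, $\mathbb E\|X_{\tau/\lambda}-x_0\|\le C(\rho+\sqrt{\eta/\lambda})$, which proves the second. $\square$

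*Proof of Corollary 4.5.* Choose a decreasing sequence $(\rho_n)_{n\ge1}$ as specified below. With probability $2^{-n}$, draw the sample from the problem $\mathcal Q_{e_1}$ built for radius $\rho_n$. This mixture belongs to $\mathcal P_\alpha(L)$. It has $f\equiv0$ and constant $R$, so $\mathbb EX_t=x_0$. For every radius, its mean step is independent of $x$.

At radius $\rho_n$, the components contribute to $b_{\rho_n}$ as follows.

- Component $n$ contributes at least $c2^{-n}r_\alpha(\rho_n)$ to the first coordinate.
- The earlier components lie in $\mathcal P_1(L')$, for some $L'$ depending only on $\rho_1,\dots,\rho_{n-1}$. By Theorem 3.3 they contribute at most $C_n\rho_n^2$ in norm, where $C_n$ has the same dependence.
- The later components contribute at most $C\rho_{n+1}^\alpha$ in norm. This is because their gradients equal $e+\mathcal O(\rho_{n+1}^\alpha)$ and $\mathbb Ee=0$.

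Since $\alpha<1$, we can choose the sequence inductively so that
$$\kappa(\rho_n)\le4^{-n},\qquad C_n\rho_n^2\le4^{-n}r_\alpha(\rho_n),\qquad\rho_{n+1}^\alpha\le4^{-n}r_\alpha(\rho_n).$$
For large $n$, the weak error at radius $\rho_n$ is then at least $c'2^{-n}r_\alpha(\rho_n)\ge c'2^n\kappa(\rho_n)r_\alpha(\rho_n)$. $\square$

## C. Power Activations

*Proof of Proposition 5.1.* We have $\operatorname{osc}_\ell w(s)\le C\ell^\beta$ for $|s|\le2\ell$, and $\operatorname{osc}_\ell w(s)\le C\ell s^{\beta-1}$ for $s>2\ell$. The oscillation vanishes for $s<-2\ell$. Hence $w$ has exponent $\beta+1/2$ if $\beta<1/2$, every exponent below one if $\beta=1/2$, and exponent one if $\beta>1/2$. Theorem 3.4 gives the stated upper bounds for $\beta>0$.

Let $p$ be the density of $\xi$, and put $q(s)=p(s-x^1)$. Define $h(z)=\partial_1\psi(1+z,1)$ and $h_0=h(0)$. For both SAM and USAM, $0<h_0\le1$ and $h'\ge c>0$ on $[0,1]$. The second coordinate of $b_\rho-\nabla(f+\rho R)$ is zero. Call the first coordinate $D(x)$.

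The iterates satisfy $x_k^1\in[-2T,0]$ for $k\le T/\eta$. At all such points, $q\ge c$ on $[0,1/2]$.

**The case $0<\beta\le1/2$.** Here $w$ is absolutely continuous, and
$$D=\int q\,\big[w(s+\rho h(w(s)))-w(s)-\rho h(w(s))w'(s)\big]\,ds.$$
The same integral with the constant $h_0$ in place of $h(w(s))$ equals
$$\int w(s)\,\big[q(s-\rho h_0)-q(s)+\rho h_0q'(s)\big]\,ds=\mathcal O(\rho^2).$$
Subtract it from $D$. The remaining bracket vanishes for $s\le0$. For $s>0$, concavity of $w$ bounds it above by
$$\rho\,\big(h(w(s))-h_0\big)\big(w'(s+\rho h_0)-w'(s)\big)\le0.$$
For $\rho<s<1/2$, this last expression is at most $-c\rho^2s^{2\beta-2}$. Therefore, along the iterates,
$$D\le-c\rho^2\int_\rho^{1/2}s^{2\beta-2}\,ds+C\rho^2.$$
For small $\rho$, the right side is at most $-c\rho^{1+2\beta}$ if $\beta<1/2$, and at most $-c\rho^2\log(1/\rho)$ if $\beta=1/2$.

**The case $\beta=0$.** The ascent step changes the gradient exactly when $-\rho h_0<s\le0$. Also $\partial_1R=q(0)\int_0^1h$. Hence
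$$D=-\rho\,q(0)\Big(\int_0^1h(z)\,dz-h_0\Big)+\mathcal O(\rho^2).$$
Along the iterates and for small $\rho$, this lies between $-C\rho$ and $-c\rho$.

In both cases, the first coordinate of the flow $\varphi_t$ solves a scalar ODE with a Lipschitz field. Thus $e^{-CT}\le\partial_1U_t\le e^{CT}$. Insert the bounds on $D$ into (16), with $k=\lfloor T/\eta\rfloor$ and $\eta=\rho^2$. This gives all the lower bounds, as well as the upper bound for $\beta=0$. $\square$
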